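# SORL: A Square-root Law for Offset-dynamics Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a typed offset MDP, the next state is the current state in $\mathbb R^d$ plus a random offset whose law depends on the action and on the type of the state. Estimating such dynamics takes $\Omega(d)$ samples. We show that learning to act well, on a single trajectory without resets, takes time of order only $\sqrt d$, and that this order is exact. For Gaussian offsets with unknown means and unknown diagonal covariances, the minimax regret over $T$ steps is $d^{1/4}\sqrt T$, up to logarithms and polynomial factors in the horizon and the number of type–action tuples. With the other parameters fixed, the PAC sample complexity lies between $\Omega(\sqrt d)$ and $O(\sqrt d\log d)$. The upper bounds need no smoothness of the reward and no bounds on the offsets or variances. They follow from a general result that also covers full covariance matrices and nonparametric noise.

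## 1 INTRODUCTION

A central question in continuous-state reinforcement learning (RL) is how the experience an agent needs grows with the state dimension $d$. Brunskill, Leffler, Li, Littman and Roy (2008) studied it for dynamics of the form

$$s'=s+\xi,\qquad \xi\sim P_c=\mathcal N(\beta_c,\Sigma_c), \tag{1}$$

where $c$ consists of the action and the type of $s$, such as the terrain under a robot. For diagonal $\Sigma_c$, they proved that their algorithm CORL is probably approximately correct (PAC), with a bound that is polynomial, and at least cubic, in $d$. That analysis and its journal version (Brunskill et al., 2009) work by estimating each $P_c$ accurately. No such analysis can go below $\Omega(d)$ samples.

Later results meet the same barrier. The episodic regret bound of Kakade et al. (2020), for known isotropic noise, grows as $\sqrt{dT}$. Wan et al. (2024) obtain $\sqrt{rT}$ for observed exogenous noise of effective dimension $r$; their matching lower bound uses $2^r$ actions.

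We show that the barrier is not intrinsic, and we determine the correct dependence on $d$. Let $K$ be the number of type–action tuples and $H$ the effective horizon.

- For the diagonal model, our algorithm SORL has regret $\tilde O(K^2H^{7/2}d^{1/4}\sqrt T)$ (Theorem 4.7). Its average loss is therefore below $\epsilon$ after $\tilde O(K^4H^7\sqrt d/\epsilon^2)$ steps.
- A variant has PAC sample complexity $O(\sqrt d\log d)$ (Theorem 4.8). Here the factor that depends on the other parameters is exponential in $H$.
- Every algorithm has regret $\Omega(\min\{T,d^{1/4}\sqrt T\})$ and sample complexity $\Omega(\sqrt d/\epsilon^2)$, even with one type, two actions and identity covariance (Theorem 5.3).

More generally, if the offset laws can be estimated with Kullback–Leibler (KL) risk $D/n$ from $n$ samples, then they can be controlled after about $\sqrt D$ steps. For full covariance matrices this replaces $d^2$ by $d$.

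## 2 A SQUARE-ROOT OFFSET-DYNAMICS REINFORCEMENT LEARNER

We first fix the model and notation, and then give the algorithm.

### 2.1 BACKGROUND

The state space is $\mathbb R^d$, the action set $A$ is finite, the discount factor is $\gamma<1$, and $H=1/(1-\gamma)$. Each state has one of finitely many types, and $c(s,a)$ denotes the type–action tuple of $(s,a)$. As in CORL, the type map and the reward $R:\mathbb R^d\times A\to[0,1]$ are known. We only require them to be Borel measurable. The offset laws $P_c$ are unknown, and the agent is never reset.

We regard each tuple $c$ as having an i.i.d. list of offsets, whose $n$-th entry is revealed on the $n$-th use of $c$. Given the history, the unrevealed entries are still i.i.d.

The upper bounds use one property of the offset laws. There is a known $D\ge1$ and a known estimator Fit such that, for i.i.d. samples from $P_c$,

$$\mathbf E\,\mathrm{KL}\big(P_c\,\|\,\mathrm{Fit}(\xi_1,\dots,\xi_n)\big)\le D/n\qquad\text{for all }n\ge\sqrt D. \tag{2}$$

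A *model* is a family $q=(q_c)$ of offset laws. We write $q_cf(s)=\int f(s+\xi)\,q_c(d\xi)$. For a stationary policy $\pi$ and a reward function $r$, the normalized value in the model $q$ is

$$J_q(\pi,r)(s)=(1-\gamma)\,\mathbf E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s\Big].$$

We identify a vector $u\in\mathbb R^K$ with the reward $(s,a)\mapsto u_{c(s,a)}$, and write $\mathbf 1_c$ for the indicator of tuple $c$. For $\varphi:\mathbb R^d\to[0,1]$, let $\mathrm{Tilt}(q_c,\varphi,\alpha)$ be the law proportional to $e^{4\alpha\varphi(\xi)}q_c(d\xi)$.

### 2.2 ALGORITHM

SORL starts from a fitted model, which may be far from the truth in variational distance. It checks the predictions it has relied on against offsets observed *afterwards*, and corrects the ones that fail. The correction is the multiplicative-weights step of Hardt and Rothblum (2010). Repeated auditing and correction is also the basis of multicalibration (Hébert-Johnson et al., 2018).

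Given the number of steps $T$ and a large absolute constant $C_0$, set

$$\ell=\lceil3H\ln T\rceil,\qquad \iota=C_0(\ell+K)\ln T,\qquad \lambda=\Big(\frac{T}{H^4K\iota\sqrt D}\Big)^{1/2}.$$

**Planning.** Let $\mathcal U=\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}^K$. A vector $u\in\mathcal U$ is a guess at the error of each $q_c$. Let $\pi_u$ be an optimal stationary policy in the model $q$ for the reward $R+2Hu$, and let $\Pi=\{\pi_u:u\in\mathcal U\}$. At a state $s$, let $p_s$ be a distribution on $\Pi$ that maximizes

$$\mathbf E_{\pi\sim p}J_q(\pi,R)(s)+\frac1\lambda\sum_c\ln\Big((\lambda H)^{-2}+\mathbf E_{\pi\sim p}\big[J_q(\pi,\mathbf 1_c)(s)^2\big]\Big). \tag{3}$$

This is a log-barrier form of inverse gap weighting (Abe & Long, 1999; Foster et al., 2021). A sampled policy is followed for a *block* of geometric length, as in Xu et al. (2024). Blocks are grouped into *phases*, during which $q$ is fixed.

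**Auditing.** The family $F$ of test functions consists of

$$\min\{1,J_q(\pi_u,R+2Hu)\},\qquad J_q(\pi_u,R),\qquad J_q(\pi_u,u')\qquad(u,u'\in\mathcal U),$$

together with one minus each of them. All take values in $[0,1]$.

Consider a block $b$ with first state $s^b$. Let $m_{b,c}$ be the number of offsets of tuple $c$ observed from the start of $b$ to the end of its phase, and let $\hat P_{b,c}$ be their empirical law. Let $S_b$ be the set of points obtained by adding to $s^b$ at most $\ell$ of these offsets, from any tuples and with repetition allowed. The *certified error* of $c$ in the phase is

$$\alpha_c=\max\Big\{0,\ \max_{b,\;x\in S_b,\;f\in F}\Big[(\hat P_{b,c}-q_c)f(x)-\sqrt{\iota/m_{b,c}}\Big]\Big\}, \tag{4}$$

where $b$ ranges over the blocks of the phase with $m_{b,c}\ge1$.

---

**Algorithm 1** SORL

Start with any model $q$, and repeat the following phase.

1. Let $n_c$ be the number of uses of $c$ before this phase.
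2. Run a block: at the current state $s$, draw $\pi\sim p_s$ and follow it, stopping after each step with probability $1-\gamma$.
3. Repeat step 2 until some $c$ has been used more than $n_c/\sqrt D$ times in this phase, or the total number of steps is at least $T$.
4. Compute all the $\alpha_c$. For each $c$ with $\alpha_c>0$, set $q_c\leftarrow\mathrm{Tilt}(q_c,f(x+\cdot),\alpha_c)$, where $x$ and $f$ attain (4).
5. If the total count of $c$ reached a power of two $n\ge\sqrt D$ during the phase, take the largest such $n$ and reset $q_c$ to Fit of the first $n$ offsets of $c$.

---

## 3 LEARNING COMPLEXITY

Agents may randomize. Let $V_t$ be the agent's expected discounted return from time $t$, given everything that precedes the choice of $a_t$, and let $\Delta_t=V^*(s_t)-V_t$. We use two standard criteria.

- The *sample complexity* (Kakade, 2003) is a number $N$ such that, with probability at least $1-\delta$, at most $N$ times $t$ have $\Delta_t>\epsilon$. This is the criterion used for CORL.
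- The *regret* (He et al., 2021) is $\mathrm{Reg}(T)=\mathbf E\sum_{t<T}\Delta_t$.

Let $g_t=V^*(s_t)-Q^*(s_t,a_t)\in[0,H]$ and $G(T)=\mathbf E\sum_{t<T}g_t$. Telescoping the Bellman equation shows that $\Delta_t$ is the conditional expectation of $\sum_{j\ge0}\gamma^jg_{t+j}$. Hence

$$G(T)\le \mathrm{Reg}(T)\le H\,G(T)+H^3. \tag{5}$$

Some intuition explains the square root. A decision at one fixed state can be made from a number of fresh samples that does not depend on $d$ (Kearns et al., 2002). On a single trajectory, however, the past offsets are not fresh, because their sum determines the current state. Future offsets are fresh, so they can expose an error in hindsight.

After $n$ samples, the fitted law is at KL divergence about $D/n$ from the truth. Correcting an error of constant size removes a constant amount of this divergence. The total cost is thus about $n+D/n$, which is smallest at $n=\sqrt D$.

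Section 4.1 shows that the audit controls the errors at almost all states the agent could have reached, including states it did not visit. Section 4.2 shows that rule (3) explores adequately without knowing the size of these errors. Sections 4.3 and 4.4 derive the upper bounds, and Section 5 matches them.

Our results concern samples only. Unlike Brunskill et al. (2008), we assume exact planning, and we make no claim of computational efficiency.

## 4 ANALYSIS

Through Section 4.3 we assume $T\ge\max\{3,K,\ell\}$. Otherwise Theorem 4.7 follows from $\mathrm{Reg}(T)\le HT$.

We use one martingale inequality. If $Y_1,Y_2,\dots\in[0,1]$ are adapted and have conditional means $\bar Y_i$, then with probability at least $1-\delta$,

$$\sum_{i\le n}\bar Y_i\le2\sum_{i\le n}Y_i+2\ln(1/\delta)\qquad\text{for all }n. \tag{6}$$

This is the maximal inequality for the supermartingale $\exp\sum_{i\le n}(\bar Y_i/2-Y_i)$.

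### 4.1 MODEL ACCURACY

**Proposition 4.1** *Condition (2) holds with $D=36d$ for nondegenerate Gaussians with diagonal covariance, and with $D=36d^2$ for all nondegenerate Gaussians. If $\mathrm{KL}(P_c\|q_0)\le\kappa$ for a known law $q_0$, it holds for $n\le2T$ with $D=\max\{1,2\kappa T\}$.*

**Proof** Take $\mathrm{Fit}=\mathcal N(\hat\beta,\hat\Sigma)$, with the sample mean and the unbiased sample covariance. Then

$$2\,\mathrm{KL}=\mathrm{tr}(\hat\Sigma^{-1}\Sigma)+(\hat\beta-\beta)^\top\hat\Sigma^{-1}(\hat\beta-\beta)-d+\ln\det(\Sigma^{-1}\hat\Sigma).$$

The last term has nonpositive mean by Jensen's inequality. The estimates $\hat\beta$ and $\hat\Sigma$ are independent, and the inverse Wishart formula gives $\mathbf E\hat\Sigma^{-1}=\frac{n-1}{n-d-2}\Sigma^{-1}$. So for $n\ge6d$,

$$2\,\mathbf E\,\mathrm{KL}\le\Big(1+\frac1n\Big)\frac{d(n-1)}{n-d-2}-d\le\frac{d(d+2)}{n-d-2}\le\frac{6d^2}n.$$

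In the diagonal case, fit each coordinate separately. This gives $\mathbf E\,\mathrm{KL}\le3d/n$ for $n\ge6$. For the last claim, take $\mathrm{Fit}=q_0$. □

**Lemma 4.2** *If $\int\varphi\,dP_c-\int\varphi\,dq_c\ge\alpha\ge0$, then replacing $q_c$ by $\mathrm{Tilt}(q_c,\varphi,\alpha)$ lowers $\mathrm{KL}(P_c\|q_c)$, when finite, by at least $2\alpha^2$.*

**Proof** The decrease is $4\alpha\int\varphi\,dP_c-\ln\int e^{4\alpha\varphi}dq_c$. By Hoeffding's lemma, the logarithm is at most $4\alpha\int\varphi\,dq_c+2\alpha^2$. □

We next define the states at which a model $q$ can be trusted for $j$ steps. For $u\in\mathcal U$, let $\Gamma^u_0=\mathbb R^d$. Let $\Gamma_j^u$ be the set of $x$ such that, for every $c$,

$$\max_{f\in F}|(P_c-q_c)f(x)|\le u_c\qquad\text{and}\qquad P_c\{\xi:x+\xi\notin\Gamma^u_{j-1}\}\le u_c. \tag{7}$$

Let $F^+$ be $F$ together with the indicators of the sets $\Gamma_j^u$, for $u\in\mathcal U$ and $j\le\ell$. Let $w_{b,c}$ be the expected number of uses of $c$ in block $b$, given the history before its policy is drawn.

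**Lemma 4.3** *There is an event $\mathcal E$ of probability at least $1-3/T$ on which:*

1. *every block has length at most $\ell$;*
2. *$|(\hat P_{b,c}-P_c)f(x)|\le\sqrt{\iota/m_{b,c}}$ whenever $m_{b,c}\ge1$, $x\in S_b$ and $f\in F^+$;*
3. *for every $c$ and every run of consecutive blocks, $\sum_bw_{b,c}$ is at most $\iota$ plus twice the number of uses of $c$ in those blocks.*

**Proof** There are at most $T$ blocks, and each is longer than $\ell$ with probability $\gamma^\ell\le T^{-3}$. This gives item 1, under which at most $2T$ offsets are observed in total.

For item 2, condition on the history at the start of block $b$. This fixes $s^b$ and $F^+$. Fix $c$, $f$ and $m\le2T$. Also fix a sequence of at most $\ell$ positions among the next $2T$ entries of the $K$ lists, and let $x$ be $s^b$ plus the entries at those positions.

Consider the average of $f(x+\xi)$ over the next $m$ entries $\xi$ of list $c$. Keeping $x$ unchanged, replace those entries that were used to form $x$ by independent copies. The average moves by at most $\min\{1,\ell/m\}\le\frac12\sqrt{\iota/m}$. The new sample is i.i.d. and independent of $x$. By Hoeffding's inequality, its average is within $\frac12\sqrt{\iota/m}$ of $P_cf(x)$ except with probability $2e^{-\iota/2}$. There are $T^{O(\ell+K)}$ choices of $b$, $c$, $f$, $m$ and the positions. For large $C_0$, a union bound gives failure probability at most $1/T$.

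For item 3, truncate the number of uses of $c$ in each block at $\ell$. This changes each $w_{b,c}$ by at most $H\gamma^\ell\le1/T$. Divide by $\ell$ and apply (6) with $\delta=1/(KT^2)$, for each $c$ and each starting block. □

The next lemma passes from the finite set of audited points to the continuous state space.

**Lemma 4.4** *On $\mathcal E$, every block $b$ has a vector $u_b\in\mathcal U$ such that $s^b\in\Gamma_\ell^{u_b}$ and*

$$u_{b,c}^2\le8\alpha_c^2+32\min\{1,\iota/m_{b,c}\}\quad\text{for all }c,$$

*where $\alpha_c$ is the certified error of the phase containing $b$.*

**Proof** Round $\min\{1,\alpha_c+2\sqrt{\iota/m_{b,c}}\}$ up to a grid value $u_c$, taking $u_c=1$ when $m_{b,c}=0$. The number being rounded is at least $1/T$, so rounding at most doubles it. This gives the displayed bound.

We show by induction on $j$ that a point $x\in S_b$ formed from at most $\ell-j$ offsets lies in $\Gamma_j^u$. The case $j=0$ is trivial. Let $j\ge1$. If $u_c=1$, then (7) is trivial for $c$, so suppose $u_c<1$.

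Since $F$ is closed under $f\mapsto1-f$, equation (4) and item 2 give

$$|(P_c-q_c)f(x)|\le\alpha_c+2\sqrt{\iota/m_{b,c}}\le u_c\qquad(f\in F).$$

By induction, $x+\xi\in\Gamma^u_{j-1}$ for every $\xi$ in the support of $\hat P_{b,c}$. Item 2, applied to the indicator of $\Gamma^u_{j-1}$, then gives the second condition in (7). The case $j=\ell$ proves the lemma. □

### 4.2 PLANNING ERROR

We now bound the loss from planning in $q$ instead of $P$. Both lemmas here are deterministic, so they apply even though $u_b$ depends on the future. Note that $\gamma^\ell\le\min_cu_c\le J_P(\pi,u)$ for every $u\in\mathcal U$ and every $\pi$.

**Lemma 4.5** *At every $s\in\Gamma_\ell^u$:*

*(a) $(1-\gamma)V^*\le J_q(\pi_u,R+2Hu)+\gamma^\ell$;*

*(b) $|J_q(\pi,r)-J_P(\pi,r)|\le3H\,J_P(\pi,u)$ for all $\pi\in\Pi$ and $r\in\{R,u\}$.*

**Proof** (a) Put $v=(1-\gamma)V^*$, $v_u=J_q(\pi_u,R+2Hu)$ and $f=\min\{1,v_u\}\in F$. We show that $v\le f+\gamma^j$ on $\Gamma_j^u$. This is clear for $j=0$. For $x\in\Gamma^u_j$, let $a$ be an optimal action and $c=c(x,a)$. By induction and (7),

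$$\begin{aligned}v(x)&\le(1-\gamma)R(x,a)+\gamma\big(P_cf(x)+\gamma^{j-1}+u_c\big)\\&\le(1-\gamma)\big(R(x,a)+2Hu_c\big)+\gamma\,q_cv_u(x)+\gamma^j\ \le\ v_u(x)+\gamma^j.\end{aligned}$$

Since also $v\le1$, the claim follows.

(b) Put $f=J_q(\pi,r)\in F$ and $E=f-J_P(\pi,r)$, so that $|E|\le1$. With $c=c(x,\pi(x))$,

$$E(x)=\gamma(q_c-P_c)f(x)+\gamma P_cE(x).$$

We show that $|E|\le2HJ_P(\pi,u)+\gamma^j$ on $\Gamma_j^u$. Again $j=0$ is clear. By induction and (7),

$$|E(x)|\le2u_c+2H\gamma\,P_cJ_P(\pi,u)(x)+\gamma^j=2HJ_P(\pi,u)(x)+\gamma^j.$$

Take $j=\ell$ and use $\gamma^\ell\le J_P(\pi,u)$. □

**Lemma 4.6** *Let $s\in\Gamma^u_\ell$, $p=p_s$ and $w_c=H\,\mathbf E_{\pi\sim p}J_P(\pi,\mathbf 1_c)(s)$. Then*

$$V^*(s)-\mathbf E_{\pi\sim p}V^\pi(s)\le\frac{3KH}\lambda+20\lambda H^4\sum_cw_cu_c^2.$$

**Proof** Evaluate all values at $s$. Write $\hat J(\pi)=J_q(\pi,R)$, $z_c(\pi)=J_q(\pi,\mathbf 1_c)$, $U(\pi)=J_P(\pi,u)$ and $Z_c=(\lambda H)^{-2}+\mathbf E_pz_c^2$. The first-order condition for (3), in the direction of $\pi_u$, gives

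$$\hat J(\pi_u)+\frac1\lambda\sum_c\frac{z_c(\pi_u)^2}{Z_c}\le\mathbf E_p\hat J+\frac K\lambda.$$

We also have $2Hu_cz_c\le z_c^2/(\lambda Z_c)+\lambda H^2u_c^2Z_c$. Combining these with Lemma 4.5(a),

$$(1-\gamma)V^*\le\mathbf E_p\hat J+\frac{2K}\lambda+\lambda H^2\,\mathbf E_p\sum_cu_c^2z_c^2+\mathbf E_pU.$$

Lemma 4.5(b) gives $\sum_cu_c^2z_c^2\le J_q(\pi,u)^2\le16H^2U^2$ and $\hat J\le J_P(\pi,R)+3HU$. Since $4HU\le1/\lambda+4\lambda H^2U^2$, we obtain

$$(1-\gamma)V^*-\mathbf E_pJ_P(\pi,R)\le3K/\lambda+20\lambda H^4\,\mathbf E_pU^2.$$

By Jensen's inequality, $U^2\le\sum_cu_c^2J_P(\pi,\mathbf 1_c)$. Multiply by $H$. □

### 4.3 LOW-REGRET REINFORCEMENT LEARNING

**Theorem 4.7** *If (2) holds for $n\le2T$, then from any initial state SORL satisfies*

$$\mathrm{Reg}(T)=\tilde O\big(K^2H^{7/2}D^{1/4}\sqrt T\big),$$

*where $\tilde O$ hides only an absolute constant and powers of $\ln T$. Apart from the factor $K^2H^{7/2}$, the regret is therefore*

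- *$\tilde O(d^{1/4}\sqrt T)$ for Gaussian offsets with diagonal covariances;*
- *$\tilde O(\sqrt{dT})$ for Gaussian offsets with arbitrary covariances;*
- *$\tilde O(\kappa^{1/4}T^{3/4})$ for arbitrary offset laws with $\mathrm{KL}(P_c\|q_0)\le\kappa$, where $q_0$ and $\kappa\ge1$ are known.*

**Proof** A block reaches its step $j\ge0$ with probability $\gamma^j$. So the conditional mean of the sum of $g_t$ over block $b$ is $V^*(s^b)-\mathbf E_pV^\pi(s^b)\le H$, and $w_{b,c}$ is the quantity $w_c$ of Lemma 4.6. The expected number of blocks is at most $1+T/H\le2T/H$. Lemmas 4.3, 4.4 and 4.6 give

$$G(T)\le3H+\frac{6KT}\lambda+20\lambda H^4\,\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_{b,c}w_{b,c}u_{b,c}^2\Big]. \tag{8}$$

Work on $\mathcal E$, and fix a phase and a tuple $c$. Let $W_b$ be the sum of $w_{b',c}$ over the blocks $b'\ge b$ of the phase. Item 3 gives $W_b\le2m_{b,c}+\iota$, and so

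$$\sum_bw_{b,c}\min\Big\{1,\frac\iota{m_{b,c}}\Big\}\le4\iota\sum_b\frac{w_{b,c}}{W_b+\iota}\le4\iota\ln(1+TH).$$

The phase uses $c$ at most $n_c/\sqrt D+\ell$ times, and $\alpha_c\le1$. By Lemma 4.4 and item 3, its contribution to the sum in (8) is

$$\sum_bw_{b,c}u_{b,c}^2\le16\,\alpha_c^2\,n_c/\sqrt D+O(\iota\ln T). \tag{9}$$

Every phase but the last either makes some count positive or multiplies some count by more than $1+1/\sqrt D$. Hence there are $O(K\sqrt D\ln T)$ phases. The second terms in (9) sum, over phases and tuples, to $O(K^2\iota\sqrt D\ln^2T)$. The same bound covers the first terms with $n_c<2\sqrt D$.

For the remaining terms, fix $c$ and a power of two $n\in[\sqrt D,2T]$, and consider the phases with $n\le n_c<2n$. The first of them starts from Fit of the first $n$ entries of list $c$. Call the divergence of this fit $\mathrm{KL}_n$. Within these phases $q_c$ changes only by tilts, and by item 2 each tilt meets the hypothesis of Lemma 4.2. Thus $\sum2\alpha_c^2\le\mathrm{KL}_n$, and

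$$\sum\alpha_c^2\,n_c\le n\,\mathrm{KL}_n.$$

By (2), the right side has mean at most $D$. Summed over $n$ and $c$, these first terms contribute $O(K\sqrt D\ln T)$ in expectation.

The expectation in (8) is therefore $O(K^2\iota\sqrt D\ln^2T)$. With our choice of $\lambda$,

$$G(T)=\tilde O\big(K^{3/2}(K+H)^{1/2}H^2D^{1/4}\sqrt T\big).$$

Apply (5) and Proposition 4.1. □

If $T$ is unknown, restarting the algorithm with doubling values of $T$ gives the same bound on $G$, and hence on the regret.

### 4.4 PROBABLY APPROXIMATELY CORRECT REINFORCEMENT LEARNING

To bound the number of poor steps over an infinite lifetime, we combine the same corrections with simpler exploration. For $\epsilon,\delta\in(0,1)$, set

$$\alpha=\frac\epsilon{7H^2},\quad n_0=\Big\lceil\frac{\sqrt{KD/\delta}}{\alpha^2}\Big\rceil,\quad n_1=\Big\lceil\frac{4KD}{\delta\alpha^2}\Big\rceil,\quad m=\Big\lceil\frac9{2\alpha^2}\ln\frac{8Kn_1}\delta\Big\rceil.$$

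---

**Algorithm 2** PAC-SORL

Start with any model $q$. At each state $s$:

1. Let $v$ be the normalized optimal value function of $q$. With probability $\alpha$, take a uniformly random action. Otherwise take an action that is optimal in $q$.
2. Suppose this is the $n$-th use of tuple $c$. Store $\varphi_{c,n}=v(s+\cdot)$ and observe the offset.
3. If $n\in\{n_0,n_1\}$, set $q_c$ to Fit of the first $n$ offsets of $c$.
4. If $n_0+m\le n<n_1$, test $\varphi=\varphi_{c,n-m+1}$ and $\varphi=1-\varphi_{c,n-m+1}$. If the average of either over the last $m$ offsets of $c$ exceeds $\int\varphi\,dq_c+2\alpha/3$, set $q_c\leftarrow\mathrm{Tilt}(q_c,\varphi,\alpha/3)$.

---

**Theorem 4.8** *Assume (2), and let $h=\lceil H\ln(1/\alpha)\rceil$. PAC-SORL has sample complexity*

$$O\Big(\Big(\frac{|A|}\alpha\Big)^{h}\frac{hK^{3/2}}{\alpha^3\sqrt\delta}\cdot\sqrt D\,\ln\frac{KD}{\alpha\delta}\Big).$$

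*For the diagonal Gaussian model, with the other parameters fixed, this is $O(\sqrt d\log d)$.*

**Proof** We follow the counting scheme of Strehl et al. (2006). Call $(s,a)$ *inaccurate* for $q$ if $|(P_c-q_c)v(s)|>\alpha$, where $c=c(s,a)$. Call a step *bad* if its state–action pair is inaccurate for the current model, or if it triggers a refit or a tilt.

*There are few bad steps.* The function $\varphi_{c,n}$ is determined before entries $n,\dots,n+m-1$ of list $c$ are revealed. By Hoeffding's and Markov's inequalities, with probability at least $1-\delta/2$ the following hold for all $c$:

- every average in step 4 is within $\alpha/3$ of its mean under $P_c$;
- the fits at $n\in\{n_0,n_1\}$ have divergence at most $8KD/(\delta n)$.

On this event, Lemma 4.2 limits each tuple to $\tau=36\sqrt{KD/\delta}$ tilts. By Pinsker's inequality, no use of $c$ after the $n_1$-th is inaccurate. Suppose use $n\in(n_0,n_1]$ is inaccurate. Then $q_c$ is updated at one of the uses $n,\dots,n+m-1$, provided they all occur: if there is no earlier update, the last of them triggers a refit or a tilt. So the number of bad steps is at most

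$$\zeta=K\big(n_0+(m+1)(\tau+2)\big).$$

*Poor steps predict bad steps.* Let $\rho=\alpha(\alpha/|A|)^h$. Suppose that, given the history at time $t$, a bad step occurs in $[t,t+h)$ with probability less than $\rho$. We show that $\Delta_t\le\epsilon$. Let $q$ and $v$ be those of time $t$.

If the agent meets a pair that is inaccurate for this $q$, then a bad step has occurred since time $t$. The agent takes every action with probability at least $\alpha/|A|$. Hence an optimal policy $\pi^*$ started at $s_t$ meets such a pair within $h$ steps with probability at most $(|A|/\alpha)^h\rho=\alpha$. Since $(1-\gamma)R+\gamma q_cv\le v$ for every action and $\gamma^h\le\alpha$, telescoping gives

$$(1-\gamma)V^*(s_t)-v(s_t)\le\mathbf E^{\pi^*}\sum_{j\ge0}\gamma^j\big|(P_{c_{t+j}}-q_{c_{t+j}})v(s_{t+j})\big|\le3H\alpha,$$

where $c_t=c(s_t,a_t)$. For the agent itself,

$$v(s_t)-(1-\gamma)V_t=\sum_{j\ge0}\gamma^j\,\mathbf E\big[v(s_{t+j})-(1-\gamma)R(s_{t+j},a_{t+j})-\gamma P_{c_{t+j}}v(s_{t+j})\big].$$

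The bracket is always at most 1. It is at most $\alpha$ unless step $t+j$ explores or a bad step occurs in $[t,t+j]$. For $j<h$, these exceptions have probability at most $2\alpha$. So the sum is at most $4H\alpha$, and $\Delta_t\le7H^2\alpha=\epsilon$.

Finally, split the times by their residue modulo $h$. Within one residue class the windows $[t,t+h)$ are disjoint. Apply (6), with failure probability $\delta/(2h)$, to the indicators that these windows contain a bad step. With total probability at least $1-\delta$, at most $(2h/\rho)(\zeta+\ln(2h/\delta))$ times have $\Delta_t>\epsilon$. □

## 5 LOWER BOUNDS

We construct an environment whose reward reads the agent's data from the state and poses a question that the data leave open. Elder (2016) used error-correcting codes to keep a posterior uncertain in one direction. Here such a direction must exist at every time, and a single bounded function of the state must expose it.

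### 5.1 SETUP

Fix $T\ge1$ and $\eta\in(0,1]$, and let $L=\lceil10+3T\eta^2\rceil$. Split $\mathbb R^{24L^2}$ into $L$ groups of $24L$ coordinates. In each group, independently, draw a code as follows. Choose $M$ uniformly from $\{2,4,\dots,2^L\}$, and draw $M+1$ independent uniform codewords from $\{\pm(24L)^{-1/2}\}^{24L}$. Codewords are unit vectors, which we extend by zero outside their group. The random sizes make the codes become decodable at different times.

Call the codes *separated* if any two codewords of the same code have inner product at most $1/2$. By Hoeffding's inequality, this fails with probability at most $L4^Le^{-3L}<10^{-3}$.

Choose one *true* codeword uniformly from each code, and let $\beta$ be $\eta$ times their sum. Let $x_0=0$ and $x_{t+1}=x_t+\xi_t$, with $\xi_t\sim\mathcal N(\beta,I)$. Given the codes and $x_0,\dots,x_t$, the true codewords are independent, and a codeword $v$ is true with probability $\mu_v(x_t)$, where

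$$\mu_v(x)=\frac{e^{\eta\langle v,x\rangle}}{\sum_{v'\text{ in the code of }v}e^{\eta\langle v',x\rangle}}.$$

This formula does not involve $t$, because all codewords have the same norm.

Let $\psi:[0,1]\to[0,1]$ be a Lipschitz function that equals 1 on $[1/500,1/2]$ and vanishes outside $[10^{-3},1-10^{-3}]$. Draw independent uniform phases $\theta_v\in[0,2\pi)$. For a constant $B$ to be chosen, define

$$\Psi(x)=\sum_v\psi(\mu_v(x)),\qquad\chi_v(x)=\frac{\psi(\mu_v(x))}{\max\{B,\Psi(x)\}},\qquad f(x)=\sum_v\chi_v(x)\cos(\langle v,x\rangle+\theta_v).$$

The function $f$ is Lipschitz and $|f|\le1$. Let $\phi_\beta(x)=\mathbf E_{\xi\sim\mathcal N(\beta,I)}f(x+\xi)$, and let $\bar\phi(x)$ be its average over the posterior of $\beta$ given by $\mu(x)$. The agent will have to guess the sign of

$$\Xi_t=\phi_\beta(x_t)-\bar\phi(x_t).$$

### 5.2 RESULTS

**Lemma 5.1** *For each $t\le T$, over the codes, $\beta$ and $x_t$:*

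*(a) with probability at least $0.11$, some codeword has $\mu_v(x_t)\in[1/257,1/9]$;*

*(b) $\mathbf E\,\Psi(x_t)\le C_1$ for an absolute constant $C_1$.*

**Proof** Fix one code, with true codeword $v_0$ and other codewords $v_1,\dots,v_M$. Let $\mathbf E_v$ denote the average over a fresh uniform codeword, and put

$$\Lambda(v)=\frac{e^{\eta\langle v,x_t\rangle}}{\mathbf E_{v'}e^{\eta\langle v',x_t\rangle}},\qquad\Lambda_0=\Lambda(v_0),\qquad S=\sum_{i=1}^M\Lambda(v_i).$$

Then $\mu_{v_0}(x_t)=\Lambda_0/(\Lambda_0+S)$. Given $(v_0,x_t)$, the size $M$ is still uniform, and the summands of $S$ are i.i.d. with mean 1.

(a) Let $U=\mathbf E_v[\Lambda(v)\mathbf 1\{\Lambda(v)\le\Lambda_0\}]$, so that $U\le\Lambda_0$. Given $x_t$ alone, $v_0$ has density $\Lambda$ with respect to the uniform law. Thus $U$ is the conditional distribution function of $\Lambda_0$ evaluated at $\Lambda_0$, and $\Pr(U<1/2)\le1/2$.

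The denominator of $\Lambda$ is at least 1 by Jensen's inequality, and $\eta\langle v_0,x_t\rangle\sim\mathcal N(t\eta^2,t\eta^2)$. So $\mathbf E\Lambda_0\le e^{3T\eta^2/2}$. By Markov's inequality, with probability at least $1/4$ we have both $U\ge1/2$ and $\Lambda_0\le4e^{3T\eta^2/2}$.

In that case $16\le32\Lambda_0$ and $64\Lambda_0\le2^L$, so $M\in[32\Lambda_0,64\Lambda_0)$ with probability $1/L$. Given such an $M$, Markov's inequality gives $\Pr(S>4M)\le1/4$. The part of $S$ coming from terms at most $\Lambda_0$ has mean $MU$ and variance at most $MU\Lambda_0$. By Chebyshev's inequality,

$$\Pr(S<M/4)\le4\Lambda_0/(MU)\le1/4.$$

So with conditional probability at least $1/2$, we have $8\Lambda_0\le S\le256\Lambda_0$, that is, $\mu_{v_0}\in[1/257,1/9]$. Each code therefore succeeds with probability at least $1/(8L)$. The codes are independent, and $1-e^{-1/8}>0.11$.

(b) Let $a=10^{-3}$. Since $\mu_v$ is the probability that $v$ is true, the expected number of codewords of this code with $\mu_v\in[a,1-a]$ is at most

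$$a^{-1}\Pr(\mu_{v_0}\in[a,1-a])\le a^{-1}\Pr(a\le S/\Lambda_0\le1/a).$$

The function $e^{-y}-e^{-2y}$ is nonnegative for $y\ge0$ and bounded away from zero on $[a,1/a]$. Put $z=\mathbf E_ve^{-\Lambda(v)/\Lambda_0}$. By Jensen's inequality,

$$\mathbf E\big[e^{-S/\Lambda_0}-e^{-2S/\Lambda_0}\,\big|\,v_0,x_t,M\big]\le z^M-z^{2M}.$$

The average over $M\in\{2,4,\dots,2^L\}$ telescopes and is at most $1/L$. Summing over the $L$ codes proves (b). □

**Lemma 5.2** *There are absolute constants $B,\eta_0,c_1>0$ such that, for $\eta\le\eta_0$, some fixed choice of codes and phases satisfies*

$$\sum_{t<T}\mathbf E|\Xi_t|\ge c_1\eta T\qquad\text{and}\qquad\sum_{t<T}\mathbf E\,\Xi_t^2\le\eta\sqrt{TL}.$$

**Proof** We first prove the lower bound on average over the codes and phases. Fix $t<T$. With probability at least $1/10$, the codes are separated and some $v$ has $\mu:=\mu_v(x_t)\in[1/257,1/9]$. Condition on such codes and $x_t$, and take the first such $v$.

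Let $I_v$ indicate that $v$ is true. Write $x'=x_{t+1}$ and $Y=\mu_v(x')-\mu=\mathbf E[I_v-\mu\mid x']$. By Pinsker's inequality, $2\mathbf EY^2$ is at most the mutual information between $\xi_t$ and the true codeword of this code. Only the coordinates of this group contribute, and they are a standard Gaussian shifted by a vector of norm $\eta$. So the information is at most $\eta^2/2$, and $\mathbf EY^2\le\eta^2/4$.

For fixed phases,

$$\mathbf E|\Xi_t|\ge|\mathbf E[\Xi_t(I_v-\mu)]|=|\mathbf E[f(x')(I_v-\mu)]|=|\mathbf E[f(x')Y]|.$$

Multiply the last expectation by $e^{-i\theta_v}$ and average over the phases. This removes every term of $f$ except that of $v$, so the phase average of $\mathbf E|\Xi_t|$ is at least

$$\tfrac12\big|\mathbf E[\chi_v(x')e^{i\langle v,x'\rangle}Y]\big|. \tag{10}$$

Without the factor $\chi_v$, we can compute directly:

$$\big|\mathbf E[e^{i\langle v,x'\rangle}Y]\big|=e^{-1/2}\mu(1-\mu)\,\big|e^{i\eta}-\mathbf E[e^{i\langle v,\beta\rangle}\mid I_v=0]\big|\ge\frac\eta{2000}.$$

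The inequality uses separation. When $I_v=0$ we have $\langle v,\beta\rangle\in[-\eta,\eta/2]$, so the imaginary parts differ by at least $\sin\eta-\sin(\eta/2)\ge\eta/4$.

Now $B\chi_v(x')$ lies in $[0,1]$, and it equals 1 outside the event $\mathcal B=\{|Y|>10^{-3}\}\cup\{\Psi(x')>B\}$. By the Cauchy–Schwarz inequality, (10) is at least

$$\frac\eta{2B}\Big(\frac1{2000}-\frac12\sqrt{\Pr(\mathcal B)}\Big).$$

Chebyshev's inequality gives $\Pr(|Y|>10^{-3})\le10^6\eta^2$. Remove the conditioning, using Jensen's inequality and Lemma 5.1(b) at time $t+1$. This yields

$$\mathbf E|\Xi_t|\ge\frac\eta{2B}\Big(\frac1{20000}-\frac12\sqrt{10^6\eta^2+C_1/B}\Big).$$

For large $B$ and small $\eta_0$, this is at least $c_1\eta$. Sum over $t$, and fix codes and phases that achieve at least the average.

The second bound holds for all codes and phases, by the telescoping argument of correlation rounding (Raghavendra & Tan, 2012). Given $\xi_{<t}$, the mean of $\Xi_t^2$ equals the covariance of $f(x_t+\xi_t)$ and $f(x_t+\xi_{t+1})$. Pinsker's and Jensen's inequalities give $\mathbf E\,\Xi_t^2\le\sqrt{2\mathcal I_t}$, where $\mathcal I_t$ is the mutual information of $\xi_t$ and $\xi_{t+1}$ given $\xi_{<t}$.

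Let $h_t$ be the differential entropy of $\xi_t$ given $\xi_{<t}$. By exchangeability, $\mathcal I_t=h_t-h_{t+1}$. Also, $h_T$ is at least the entropy of $\xi_0$ given $\beta$. So $\sum_{t<T}\mathcal I_t$ is at most the mutual information of $\beta$ and $\xi_0$, which is at most $\|\beta\|^2/2=L\eta^2/2$. The Cauchy–Schwarz inequality finishes the proof. □

**Theorem 5.3** *There is an absolute constant $c_0>0$ for which the following holds. Let $\gamma\ge1/2$, and consider model (1) with one type, two actions, known identity covariance, and offset means whose coordinates lie in $[-\pi,\pi]$. In each case below there is a known Lipschitz reward such that every agent, randomized or not, obeys the stated bound for some choice of means.*

*(a) For $d\ge110^2$ and $T\ge1$, $\ \mathrm{Reg}(T)\ge c_0\min\{T,d^{1/4}\sqrt T\}$.*

*(b) For $d\ge110^2$ and $\epsilon,\delta\le c_0$, the sample complexity is at least $c_0\sqrt d/\epsilon^2$.*

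*(c) For $\kappa\ge20$, $T\ge1$ and large enough $d$, $\ \mathrm{Reg}(T)\ge c_0\min\{T,\kappa^{1/4}T^{3/4}\}$, with means that satisfy $\mathrm{KL}(P_c\|\mathcal N(0,I))\le\kappa$.*

**Proof** Fix the codes and phases of Lemma 5.2. The state is $(x,y)\in\mathbb R^{24L^2}\times\mathbb R$ and starts at the origin. Any further coordinates have mean offset zero and are ignored. Action $a\in\{0,1\}$ has mean offset $(\beta,\pi a)$. With $\omega=\gamma e^{-1/2}/4$, define

$$R((x,y),a)=\tfrac12+\tfrac14f(x)\cos y-\omega\cos(y+\pi a)\,\bar\phi(x).$$

This reward is Lipschitz, lies in $[0,1]$, and does not depend on $\beta$.

Write $V^*(x,y)=\frac14f(x)\cos y+W(x,y)$. For $Z\sim\mathcal N(0,1)$ we have $\mathbf E\cos(y+Z)=e^{-1/2}\cos y$. So the Bellman equation becomes

$$W(x,y)=\max_a\Big\{\tfrac12+\omega\cos(y+\pi a)\big(\phi_\beta(x)-\bar\phi(x)\big)+\gamma\,\mathbf EW(x+\xi,y+\pi a+Z)\Big\}.$$

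The right side defines a contraction that preserves $\pi$-periodicity in $y$. Hence $W$ is $\pi$-periodic in $y$, and the last term does not depend on $a$. It follows that

$$g_t=\omega\big(|\cos y_t|\,|\Xi_t|-\cos(y_t+\pi a_t)\,\Xi_t\big)\le|\Xi_t|.$$

Average over the prior on $\beta$. The second term has mean zero, because $\Xi_t$ has mean zero given the agent's observations and coins. The factor $|\cos y_t|$ depends only on the noise in $y$. It is thus independent of $\Xi_t$, and its mean is at least $\mathbf E\cos^2y_t\ge1/2$. So, for every agent and an absolute constant $c_2>0$,

$$\mathbf E\sum_{t<T}g_t\ge c_2\eta T. \tag{11}$$

The construction fits in dimension $d\ge110^2$ whenever $T\eta^2\le\sqrt d/30$. Indeed, then $L\le11+\sqrt d/10\le\sqrt d/5$, and $24L^2+1\le d$.

(a) Take $\eta^2=\min\{\eta_0^2,\sqrt d/(30T)\}$, and use (5) and (11).

(b) Take $\eta=2\epsilon/c_2$ and $T=\lfloor\sqrt d/(30\eta^2)\rfloor$. For small $c_0$ we have $\eta\le\eta_0$. Also $T\eta^2\ge1$, so $L\le14T\eta^2$ and $\sum_{t<T}\mathbf E\,\Xi_t^2\le4T\eta^2$.

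Suppose the agent has sample complexity $N$ for every $\beta$. Then the expected number of $t<T$ with $\Delta_t>\epsilon$ is at most $N+\delta T$. Given $\beta$ and the history, the mean of $g_t$ is at most $\min\{\Delta_t,|\Xi_t|\}$. By (11) and the Cauchy–Schwarz inequality,

$$c_2\eta T\le\epsilon T+\sqrt{N+\delta T}\,\sqrt{4T\eta^2}.$$

Thus $N+\delta T\ge c_2^2T/16$. For $\delta\le c_2^2/32$, this gives $N\ge c_2^2T/32=\Omega(\sqrt d/\epsilon^2)$.

(c) Take $\eta^4=\min\{\eta_0^4,\kappa/(4T)\}$. The divergence is at most $(L\eta^2+\pi^2)/2\le(11+3\kappa/4+\pi^2)/2\le\kappa$. Use (5) and (11) again. □

## 6 CONCLUSION

For the model of Brunskill et al. (2008), the experience needed to act well grows as the square root of the state dimension, up to logarithms, under both the regret and the PAC criteria. In high dimension, an agent can thus be nearly optimal long before it could estimate its own dynamics. The same algorithm is optimal in $\kappa$ and $T$, up to logarithms, for arbitrary offset laws within KL divergence $\kappa$ of a reference law.

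Several questions remain open. We have not optimized the powers of $K$ and $H$ in the regret. We do not know whether a $\sqrt d$ PAC bound can also be polynomial in $H$. For full covariance matrices, our bounds place the learning time between $\sqrt d$ and $d$. Finally, it would be useful to know when these rates can be reached with efficient computation.
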